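# Voltage Control of the Averaged Boost Converter with Unknown Parameters: A Passivity Characterization and Global Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study output-voltage feedback for the averaged Boost converter with a resistive load and unknown parameters. First, we prove that a $C^1$ time-invariant controller of any finite order exponentially stabilizes a minimal-current operating point for *all* compatible parameter values if and only if its linearization satisfies two explicit passivity conditions. Second, every transfer function that satisfies them strictly is the linearization of a nonlinear controller of the same order with duty cycle in $(0,1)$. This controller is *globally* stabilizing, over positive voltages, for all converters whose nominal resistive loss stays below a prescribed fraction, less than one half, of the supplied power. Such controllers can at best halve the sensitivity to the source voltage. Third, if bounds on the parameters are known and the reference is feasible, a second-order controller achieves *exact* global regulation down to zero load. With exponential stability required, neither its order nor the upper bounds on the inductance and capacitance can be given up. Finally, for the lossless Ćuk and Zeta converters, output-voltage feedback that is exponentially stabilizing for all component values must have zero linearization, whereas a static feedback of the transfer capacitor voltage is globally stabilizing.

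**Keywords:** Power converters, passivity-based control, output feedback, robust control

## 1 Introduction

Controlling a Boost converter from its output voltage alone saves the current sensor, but the model is bilinear and this output is non-minimum phase. Fang, Ortega and Griñó [1] recently compared the available options. They showed that the inductor resistance $R$ splits the desired equilibrium in two, and that a PI controller, with the sign they adopt, never stabilizes the useful one, that of minimal current. They contrasted this with two static passivity-based controllers (PBC) [2, 3] that need no knowledge of the inductance, the capacitance or the load. The extension of these to $R>0$, to the Ćuk converter and to constant power loads was left open.

Static designs for lossless second-order converters with nonlinear loads were later given in [4]. In [5], integral action is added to a static law to compensate for losses. Stability is proved there locally, under parameter-dependent gain bounds, and large-signal stability and the Zeta converter are listed as open. The observer-based design of [6] is global but uses the parameter values. Low-gain PI control is global for a given stable plant under the conditions of [7], but no PI regulates a converter whose damping may vanish (see Proposition 4).

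In this article we ask which controllers share the parameter independence emphasized in [1], and what it costs. For $C^1$ time-invariant controllers and exponential stability we find *all* of them, of every order (Proposition 1). We then show that, apart from boundary cases and with a margin on the losses, global stability and the duty cycle constraint impose no further restriction on their linearization (Proposition 2). These two statements are the main result. We also give sharp limits on their accuracy (Proposition 3), determine what must be known for exact regulation (Proposition 4), and treat the lossless Ćuk and Zeta converters (Proposition 5).

Several ideas have precedents. Passivity is known to be necessary for stability against every passive environment [8, 9], whereas here only a few circuit constants vary. One of our two conditions is the negative imaginary property of [10]. Storage functions built from velocities are used for converters in [11], and global designs with prescribed local behavior are studied in [12]. The mechanism behind Proposition 3 is the negative input resistance of a regulated converter [13]. Proposition 4 borrows damping through a filtered derivative from robotics [14], and the combination of two Lyapunov functions of different growth from saturated control [15].

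Section 2 presents the model and two of its properties. The main result is in Section 3. Exact regulation is treated in Section 4, the fourth-order converters in Section 5, and Section 6 concludes. Appendix A contains the estimates needed for Proposition 2.

## 2 Converter Model and Two Preliminary Properties

In this section we define the class of controllers and derive the two formulas on which the analysis rests. We write LES for locally exponentially stable and GAS for globally asymptotically stable.

### 2.1 Parameter-free controllers

The averaged Boost converter is

$$
L\dot i=E-Ri-uv,\qquad C\dot v=ui-Gv, \tag{1}
$$

with inductor current $i$, capacitor voltage $v$ and duty cycle $u$. Unless stated otherwise, $E,L,C,G>0$ and $R\ge0$. A *voltage-fed controller* is a finite-dimensional system

$$
\dot z=f_c(z,v),\qquad u=h_c(z,v), \tag{2}
$$

with $f_c,h_c$ of class $C^1$. An *operating point* is a pair $(z_\star,v_\star)$ with $f_c(z_\star,v_\star)=0$, $v_\star>0$ and $u_\star:=h_c(z_\star,v_\star)>0$. It is a closed-loop equilibrium, with $i_\star=Gv_\star/u_\star$, exactly when

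$$
E=(1+r)u_\star v_\star,\qquad r:=RG/u_\star^2 .
$$

We then call the converter *compatible*. The minimal and maximal current equilibria of [1] correspond to $r<1$ and $r>1$, respectively.

**Definition 1.** The controller (2) is *parameter-free* at an operating point if the resulting equilibrium is LES for every compatible converter with $r<1$.

### 2.2 The linearized closed loop

For $v,u>0$ set

$$
\ell:=\ln(v/v_\star),\qquad \sigma:=v/u,\qquad \sigma_\star:=v_\star/u_\star .
$$

Then (1) becomes

$$
L\dot i=E-Ri-v^2/\sigma,\qquad C\dot\ell=i/\sigma-G. \tag{3}
$$

Let $K(s)$ be the transfer function of the linearization of (2), and let $p_c(s)$ be the characteristic polynomial of $\partial f_c/\partial z$. The transfer function from $\ell$ to the relative deviation of $\sigma$ is

$$
N(s):=1-\frac{v_\star}{u_\star}K(s).
$$

**Fact 1.** With $\tau_L:=LG/u_\star^2$ and $\tau_C:=C/G$, the closed-loop characteristic polynomial is proportional to

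$$
\chi(s)=p_c(s)\big[(\tau_Ls+r)(\tau_Cs+N(s))+2-N(s)\big]. \tag{4}
$$

*Proof.* For the relative deviations $\hat i,\hat\sigma$, the linearization of (3) reads $(\tau_Ls+r)\hat i=\hat\sigma-2\ell$ and $\tau_Cs\,\ell=\hat i-\hat\sigma$. Substitute $\hat\sigma=N\ell$. ∎

The converters of Definition 1 produce every triple $(\tau_L,\tau_C,r)\in(0,\infty)^2\times[0,1)$.

### 2.3 A balance equation that involves no equilibrium

**Fact 2.** Let $\eta:=i-G\sigma$ and $F(\sigma):=E\sigma-RG\sigma^2$. If $\sigma(t)$ is $C^1$, the solutions of (3) satisfy

$$
\frac{d}{dt}\frac{L\eta^2}{2C}=-\frac RC\eta^2+\big[F(\sigma)-v^2\big]\dot\ell-LG\,\sigma\dot\sigma\dot\ell . \tag{5}
$$

*Proof.* Multiply $L\dot\eta=E-R\eta-RG\sigma-v^2/\sigma-LG\dot\sigma$ by $\eta/C=\sigma\dot\ell$. ∎

## 3 Main Results for Parameter-free Voltage Control

In this section we characterize the parameter-free controllers, make them global, and determine their best accuracy.

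### 3.1 Passivity is necessary and sufficient

**Proposition 1.** *The controller (2) is parameter-free if and only if $p_c$ is Hurwitz, $N(0)<2$, and*

$$
\operatorname{Re}N(j\omega)\ge0,\qquad \operatorname{Im}N(j\omega)\le0,\qquad N(j\omega)\ne0\qquad\text{for all }\omega>0. \tag{6}
$$

*In that case the equilibrium is LES for every compatible converter, including those with $r\ge1$.*

*Proof.* **Imaginary roots.** Fix $\omega>0$ with $p_c(j\omega)\neq0$. Write $N=N(j\omega)=a+jb$, $c=\tau_C\omega$ and $\zeta=r+j\tau_L\omega$. Then $\chi(j\omega)=0$ if and only if $\zeta(N+jc)=N-2$. This forces $D:=|N+jc|^2>0$ and is equivalent to

$$
D\operatorname{Im}\zeta=2b+(2-a)c,\qquad D\operatorname{Re}\zeta=a(a-2)+b(b+c). \tag{7}
$$

It also gives $D(1-\operatorname{Re}\zeta)=2a+c(b+c)$.

If (6) fails at $\omega$, the following choices of $c>0$ give $\operatorname{Im}\zeta>0$ and $0\le\operatorname{Re}\zeta<1$, hence a converter with $r<1$ and $\chi(j\omega)=0$.

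- If $b>0$ and $a\le2$, or $b=0$ and $a\le0$, take $c$ large.
- If $b>0$ and $a>2$, take $c$ small.
- If $b<0$ and $a<0$, take $b+c=a(a-2)/|b|$. Then $\operatorname{Re}\zeta=0$ and $D\operatorname{Im}\zeta=ab+(2-a)(b+c)>0$.

If (6) holds at $\omega$, then $\operatorname{Im}\zeta>0$ forces $a<2$ and $c>|b|$, and (7) gives $\operatorname{Re}\zeta<0$. So $\chi(j\omega)\ne0$ for every $r\ge0$.

**Sufficiency.** For $t\in[0,1]$ the function $N_t:=1-t+tN$ satisfies (6) and $0\le N_t(0)<2$. The corresponding polynomial (4) has constant degree and no root $\pm j\omega$ with $\omega>0$. It has no root at zero either, since $2-N_t(0)+rN_t(0)>0$. It is Hurwitz for $t=0$, hence for $t=1$.

**Necessity.** The first step gives (6) wherever $p_c(j\omega)\neq0$. Since $\chi/\tau_C\to s(\tau_Ls+r)p_c$ as $\tau_C\to\infty$, the polynomial $p_c$ has no root in the open right half plane.

Suppose it has a root $s_0=j\omega_0$, $\omega_0\ge0$, of multiplicity $k$. As $\chi(s_0)\ne0$, the polynomial $p_cN$ does not vanish there, so $N(s)\sim\alpha(s-s_0)^{-k}$ with $\alpha\neq0$. Take $r=0$, so that the bracket in (4) is $\tau_L\tau_Cs^2+2-(1-\tau_Ls)N(s)$. There are three cases.

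- If $\omega_0=0$, then $N(s)\notin[0,2]$ at some real $s>0$. Choose $\tau_L$ with $(1-\tau_Ls)N(s)>2$, and then $\tau_C$ so that $\chi(s)=0$.
- If $\omega_0>0$ and $k=1$, then $N(j\omega)$ points in asymptotically opposite directions on the two sides of $\omega_0$. This contradicts (6).
- If $\omega_0>0$ and $k\ge2$, then as $\tau_C\to\infty$ the polynomial $\chi$ has roots $s_0+\tau_C^{-1/k}(w+o(1))$ for each solution $w$ of $w^k=\alpha(1-\tau_Ls_0)/(\tau_Ls_0^2)$. Choose $\tau_L$ so that this number is not real. Then some $w$ has positive real part.

Each case is a contradiction, so $p_c$ is Hurwitz. Finally, $\chi(0)\ne0$ means $(1-r)N(0)\ne2$ for all $r\in[0,1)$, that is, $N(0)<2$. ∎

**Remark 1.** The inequalities say that $N(s)$ and $(2-N(s))/s$ are both *positive real*. The law $u=u_\star(v/v_\star)^\alpha$ of [2] has $N=1-\alpha$, so it is parameter-free exactly for $|\alpha|<1$. Integral action is excluded, whatever the signs of the gains and whatever filters accompany it.

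### 3.2 From local to global stability

Call a stable, proper, real rational $N$ *strictly admissible* if $N(0)<2$ and either $N$ is a positive constant or, for some $\delta>0$,

$$
\operatorname{Re}N(j\omega)\ge\delta,\qquad \operatorname{Im}N(j\omega)\le-\frac{\delta\omega}{1+\omega^2}\qquad\text{for all }\omega\ge0. \tag{8}
$$

Every $N$ in Proposition 1 is a limit of such functions: add a small positive multiple of $1+1/(s+1)$.

**Proposition 2.** *Consider (1), with the voltage ranging over $v>0$ and all other states unrestricted.*

**C1** *Let $\sigma_0(\ell)$ be smooth, with $0<\sigma_0'<2\sigma_0$ and $\sigma_0(-\infty)>0$. For all parameter values the static law $u=v/\sigma_0(\ell)$ has at most one closed-loop equilibrium. When it exists, it is GAS and LES.*

**C2** *Let $N$ be strictly admissible, $v_\star>0$, $u_\star\in(0,1)$ and $\mu<1/2$. There is a controller (2), of order equal to the degree of $N$ and with $u\in(0,1)$, whose linearization at an operating point with values $(v_\star,u_\star)$ is given by $N$. It yields a GAS and LES equilibrium for every converter, compatible or not, that satisfies*

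$$
RG\sigma_\star\le\mu E. \tag{9}
$$

*Proof.* **C1.** The equilibria solve $v^2/\sigma_0+RG\sigma_0=E$, whose left side increases strictly with $\ell$. Let $\bar\ell$ be the solution and put

$$
U(\ell):=\int_{\bar\ell}^{\ell}\big[v^2-F(\sigma_0)\big]\,d\ell' .
$$

The integrand equals $\sigma_0\,(v^2/\sigma_0+RG\sigma_0-E)$ and $\sigma_0\ge\sigma_0(-\infty)>0$. Hence $U$ is positive definite about $\bar\ell$ and proper. By (5),

$$
\frac{d}{dt}\Big(\frac{L\eta^2}{2C}+U\Big)=-\frac RC\eta^2-LG\sigma_0\sigma_0'\dot\ell^2 .
$$

If $\dot\ell\equiv0$ then $\eta\equiv0$ and $\ell=\bar\ell$, so LaSalle's principle gives GAS. Proposition 1, with $N=\sigma_0'/\sigma_0$ at $\bar\ell$, gives LES.

**C2. The static part.** Let $n_0:=N(0)$ and $0<\ell_1<\ln(1/u_\star)$. Choose a smooth function $n(\ell)\in(0,2)$, integrable on $(-\infty,0)$, with $n(0)=n_0$, $n\le1$ for $\ell\le-\ell_1$, and $n=1$ for $\ell\ge\ell_1$. Put

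$$
\sigma_0(\ell):=\sigma_\star\exp\int_0^\ell n .
$$

This function satisfies the hypotheses of C1, and $v/\sigma_0\le u_\star e^{\ell_1}<1$. As $\ell$ increases, $v^2/\sigma_0+RG\sigma_0$ runs from $RG\sigma_0(-\infty)$ to $+\infty$, so $\bar\ell$ exists under (9). This settles the case of constant $N$.

**The dynamic part.** Otherwise, $M(s):=(n_0-N(s))/s$ is stable and strictly proper, with $\operatorname{Re}M(j\omega)\ge\delta/(1+\omega^2)$. It is therefore strictly positive real. By the Kalman–Yakubovich–Popov (KYP) lemma [16, Lemmas 6.1 and 6.3], it has a minimal realization

$$
M(s)=b^\top(sI-A)^{-1}b,\qquad A+A^\top<0 .
$$

We use two cut-off functions. Let $\psi$ be smooth and odd, with $\psi'(0)=1$, $0<\psi'\le1$ on $(-1,1)$, and $\psi'=0$ elsewhere. For $0<h\le\varepsilon<1$ define

$$
\psi_h(\ell):=h\,\psi(\ell/h),\qquad \vartheta(t):=\big(1+(t/\varepsilon)^\varepsilon\big)^{-1/\varepsilon},\qquad \theta(x):=\vartheta(|x|/h).
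$$

The controller is

$$
\begin{aligned}
&x=b\,\psi_h(\ell)-z,\qquad \dot z=-Ax,\qquad y=-\theta(x)\,b^\top x,\\
&\sigma=\sigma_0(\ell)+\sigma_\star\psi_h'(\ell)\,y,\qquad u=v/\sigma .
\end{aligned} \tag{10}
$$

As shown in Appendix A, the map $x\mapsto\theta(x)x$ is $C^1$, has Jacobian $I$ at zero, and is bounded by $\varepsilon h$. The correction to $\sigma_0$ vanishes for $|\ell|\ge h$, so $u\in(0,1)$ when $h$ is small.

At an equilibrium $x=0$ and $\ell=\bar\ell$. The transfer function of the controller there is

$$
\bar N=\big[\sigma_0'+\sigma_\star\psi_h'^2\,(N-n_0)\big]/\sigma_0 ,
$$

which equals $N$ if $\bar\ell=0$, and the constant $n(\bar\ell)$ if $|\bar\ell|\ge h$. For $|\bar\ell|<h$, (8) gives $\operatorname{Re}\bar N(j\omega)\ge\delta-O(h)$ and $\operatorname{Im}\bar N(j\omega)\le0$, while $\bar N(0)=n(\bar\ell)<2$. For small $h$, Proposition 1 yields LES.

**Global stability.** In Appendix A we fix $\varepsilon$ and then $h$, independently of the converter. We construct a positive definite, proper $C^1$ function $S(x)$ and, for each converter satisfying (9), a $C^1$ function $W(\ell,z)\ge0$ that vanishes where $x=0$. Along solutions they satisfy

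$$
\dot S\le\sigma\dot\sigma\dot\ell-c(\ell)\big(\dot\ell^2+|x|^2\big),\qquad c(\ell)>0, \tag{11}
$$

$$
\dot W\le-\big[F(\sigma)-F(\sigma_0)\big]\dot\ell . \tag{12}
$$

In the global coordinates $(\eta,\ell,x)$, the function

$$
V:=\frac{L\eta^2}{2C}+U+W+LG\,S
$$

is positive definite about the equilibrium and proper. Combining (5), (11) and (12) gives

$$
\dot V\le-LG\,c(\ell)\big(\dot\ell^2+|x|^2\big).
$$

A solution with $\dot\ell\equiv0$ and $x\equiv0$ is the equilibrium, so LaSalle's principle completes the proof. ∎

**Remark 2.** For a compatible converter, $RG\sigma_\star/E=r/(1+r)$ is the fraction of the supplied power lost in $R$. By Proposition 1, C2 cannot hold for all $\mu<1/2$ with any $N$ outside the class described there. In the setting of [1], where $u_\star=E/v_\star$ and $4RGv_\star^2<E^2$, condition (9) holds with $\mu=1/4$.

**Remark 3.** The static PBC of [3], designed for a source voltage $E_0$, is

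$$
u=\frac{kE_0\,v}{v^2+(k-1)v_\star^2}. \tag{13}
$$

For every $k>1$ it satisfies C1, which extends its stability to $R>0$ and to the whole half plane $v>0$. The dynamic part of (10) acts only near $v_\star$. An explicit dynamic law that acts at all voltages is given in Remark 4.

### 3.3 The price of ignoring the parameters

Here the controller is $C^1$ and time-invariant, but may measure $i$ as well as $v$. Call an equilibrium with $i,v>0$ and $Ri<E/2$ *robust* if it is LES for all sufficiently large $L$. Its derivatives with respect to $E$ and $R$ are taken with the controller fixed.

**Proposition 3.**

**C1** *At a robust equilibrium of (1), $\partial\ln v/\partial\ln E\ge1/2$.*

**C2** *If the load current $Gv$ is replaced by $P/v$ with $P>0$, there is no robust equilibrium.*

**C3** *Suppose a continuous branch of robust equilibria of (1), parametrized by $R$, starts from $v=v_\star$ at $R=0$. As long as $\rho:=RGv_\star^2/E^2<1/4$, it satisfies $v\le v_\star\sqrt{1-\rho}$.*

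*The law (13), with $E_0=E$, approaches the bound in C1 (at $R=0$) and the bound in C3 as $k\to\infty$.*

*Proof.* Only the first row of the Jacobian depends on $L$. Its characteristic polynomial is thus proportional to $Ls\,p_1(s)+p_2(s)$, where the monic polynomial $p_1$ belongs to the block obtained by deleting $i$, and neither $p_1$ nor $p_2$ depends on $L$. The Hurwitz property gives $p_2(0)>0$ and $Lp_1(0)+p_2'(0)>0$ for large $L$, so $p_1(0)\ge0$. By Cramer's rule,

$$
i_E:=\partial i/\partial E=p_1(0)/p_2(0)\ge0,\qquad \partial i/\partial R=-i\,i_E\le0 .
$$

The load power $i(E-Ri)$ has $E$-derivative $i+(E-2Ri)i_E\ge i$. Since this power is at most $Ei$, its logarithmic derivative with respect to $\ln E$ is at least one. This proves C1 and C2.

In C3, $i\le i_0:=Gv_\star^2/E<E/(2R)$, whence $Gv^2\le i_0(E-Ri_0)=Gv_\star^2(1-\rho)$.

For (13), the sensitivity at $R=0$ is $1/(2-2/k)$. Moreover, its equilibrium satisfies $v^2=F(\sigma_0)$, and $\sigma_0\to v_\star^2/E$ as $k\to\infty$. ∎

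Over the feasible range $\rho<1/4$, the best worst-case error in this class is therefore $1-\sqrt3/2$, about 13.4%. Neither dynamics nor a current sensor improves on the limit of the static PBC.

## 4 Exact Regulation from Upper Bounds

In this section we show that bounds on the parameters, however conservative, allow exact regulation. Let $\mathcal B$ be the family of converters with

$$
E_-\le E\le E_+,\quad 0<L\le\bar L,\quad 0<C\le\bar C,\quad 0\le G\le\bar G,\quad 0\le R\le\bar R,
$$

where $0<E_-<E_+<v_\star$ and $4\bar R\bar Gv_\star^2<E_-^2$. The last inequality is the feasibility condition of [1]. Notice that $\mathcal B$ contains the undamped converter $G=R=0$.

An *exact regulator* is a controller (2) that yields, for each member of $\mathcal B$, a GAS and LES equilibrium with $v=v_\star$. We fix units of voltage, current and time, choose $1<m_-<v_\star/E_+$ and $m_+:=2v_\star/E_-$, and consider

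$$
\begin{aligned}
&u=1/m,\qquad m=x_c-\beta\tanh(v-z),\qquad \dot z=v-z,\\
&\dot x_c=-k\,(x_c-m_-)(m_+-x_c)\tanh(v-v_\star).
\end{aligned} \tag{14}
$$

**Proposition 4.**

**C1** *There are $\beta>0$ and $k_0>0$ such that, for $0<k\le k_0$, (14) is an exact regulator on the state space $(i,v,z,x_c)\in\mathbb R^3\times(m_-,m_+)$. It has $u\in(0,1)$, and the equilibrium is that of minimal current.*

**C2** *No exact regulator has order less than two. None exists if the upper bound on $L$, or the one on $C$, is removed.*

*Proof.* **C1.** Throughout, the constants $c_n>0$ and those in $O(\cdot)$ are uniform over $\mathcal B$ and independent of $k$. Put

$$
I=\frac{i}{C+G},\quad a=L(C+G),\quad c=R(C+G),\quad \gamma=\frac{C}{C+G},\quad \gamma'=1-\gamma .
$$

Then $a$ and $c$ are bounded, and (1) becomes $a\dot I=E-cI-v/m$, $\gamma\dot v=I/m-\gamma'v$. For frozen $x_c$ the equilibrium is

$$
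\bar v=x_c\bar w,\qquad \bar I=\gamma'x_c\bar v,\qquad \bar w:=\frac{E}{1+RGx_c^2}\in[E_-/2,E_+].
$$

Since $RGm_+^2<1$, the function $\bar v(x_c)$ has a positive derivative on $[m_-,m_+]$. It equals $v_\star$ at one interior point $x_c^\star$, where $r<1$.

Write $\tilde I=I-\bar I$, $\tilde v=v-\bar v$, $\tilde z=z-\bar v$, $\xi=v-z$, $T=\tanh\xi$, and

$$
\tilde w:=(\tilde v+\beta\bar wT)/m,\qquad \tilde\sigma:=m\tilde v-\beta\bar vT .
$$

Taking $\beta\le m_--1$ ensures $m>1$. The plant equations read

$$
a\dot I=-c\tilde I-\tilde w,\qquad \gamma\dot v=(\tilde I-\gamma'\tilde\sigma)/m .
$$

We measure the state and the dissipation by

$$
\mathcal N:=a\tilde I^2+\gamma\tilde v^2+\tilde z^2,\qquad \mathcal D:=c\tilde I^2+\gamma'\xi^2+\xi T,\qquad \Xi:=|\xi|+\sqrt c\,|\tilde I| .
$$

*Step 1: passivity.* Let

$$
V_1:=\tfrac a2\tilde I^2+\gamma\big(\tfrac12\tilde v^2+\beta\bar w\ln\cosh\xi\big)+\tfrac{\gamma'}4\tilde z^2 .
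$$

Direct differentiation gives

$$
\dot V_1=-c\tilde I^2-\gamma\beta\bar w\,\xi T-\gamma'\big(\tilde w\tilde\sigma-\tfrac12\tilde z\xi\big)+\frac{\partial V_1}{\partial x_c}\dot x_c . \tag{15}
$$

The last parenthesis equals $\tilde v^2-\frac12\tilde v\xi+\frac12\xi^2+O(\beta)(\tilde v^2+\xi^2)$. We fix $\beta$ so small that it is at least $\xi^2/8$. Since $\partial V_1/\partial x_c=O(\sqrt{\mathcal N})$,

$$
\dot V_1\le-c_1\mathcal D+O\big(|\dot x_c|\sqrt{\mathcal N}\big).
$$

*Step 2: strict decay.* We have $\tilde w=\tilde z/m+O(|\xi|)$, and $\tilde v,\tilde\sigma$ are $O(|\tilde z|+|\xi|)$. Hence, up to terms $O(|\dot x_c|\sqrt{\mathcal N})$,

$$
\frac{d}{dt}\frac{\tilde z^2}{2}=O(\Xi\sqrt{\mathcal N}),\qquad
\frac{d}{dt}(a\tilde I\tilde z)=-\frac{\tilde z^2}{m}+O(\Xi\sqrt{\mathcal N}),
$$

$$
\frac{d}{dt}(-a\gamma\tilde I\tilde v)\le-\frac{a\tilde I^2}{2m}+O(\tilde z^2+\Xi^2).
$$

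Choose $\varepsilon_1>0$ small and $\varepsilon_2>0$ much smaller, and let

$$
V_2:=V_1+\tfrac12\tilde z^2+\varepsilon_1a\tilde I\tilde z-\varepsilon_2a\gamma\tilde I\tilde v .
$$

Then $V_2$ lies between two positive multiples of $\mathcal N$. Using $\gamma\tilde v^2\le2\tilde z^2+2\xi^2$ and Young's inequality,

$$
\dot V_2\le-c_2\mathcal N+O(\Xi^2+\dot x_c^2).
$$

From $\gamma|\xi|\le2\sqrt{\mathcal N}$ we get $\gamma\xi^2/\sqrt{1+\mathcal N}\le\min(\xi^2,2|\xi|)$, and therefore $\Xi^2/\sqrt{1+\mathcal N}=O(\mathcal D)$. Let $H(t):=t^2/\sqrt{1+t^2}$. For small $\varepsilon_3>0$, the function $V_3:=V_1+\varepsilon_3(\sqrt{1+V_2}-1)$ satisfies

$$
\dot V_3\le-c_3\big[\mathcal D+H(\sqrt{\mathcal N})\big]+O\big(|\dot x_c|\sqrt{\mathcal N}+\dot x_c^2\big). \tag{16}
$$

*Step 3: the integrator.* Put $\tau:=\tanh(v-v_\star)$. Since $|\tau|\le1$, we have $|\tau|t\le\tau^2/4+2H(t)$ for all $t\ge0$. The function

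$$
\Phi(x_c):=\int_{x_c^\star}^{x_c}\frac{\bar v(t)-v_\star}{(t-m_-)(m_+-t)}\,dt
$$

is positive definite about $x_c^\star$ and proper on $(m_-,m_+)$. It satisfies

$$
\dot\Phi/k=-(v-v_\star)\tau+(\tilde z+\xi)\tau\le-\tfrac12\tau^2+O\big(\mathcal D+H(\sqrt{\mathcal N})\big).
$$

For $k\le1$, the last term of (16) is $O(k)\big(\tau^2+H(\sqrt{\mathcal N})\big)$. Choosing first $\varepsilon_4>0$ and then $k_0$ small, we obtain

$$
\frac{d}{dt}\big(V_3+\varepsilon_4\Phi/k\big)\le-c_4\big[H(\sqrt{\mathcal N})+\tau^2\big].
$$

This is a strict, proper Lyapunov function, and both it and its derivative have quadratic bounds near the equilibrium. GAS and LES follow.

**C2.** Take $G=R=0$ and $E\in(E_-,E_+)$. The equilibrium is unique, independent of $L$ and $C$, and $C^1$ in $E$, with $v=v_\star$ and $u_\star=E/v_\star$. Differentiating $f_c=0$ and $h_c=E/v_\star$ with respect to $E$ shows that $\partial f_c/\partial z$ has a nonzero null vector. So the order is at least one and $p_c(0)=0$.

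The characteristic polynomial is now proportional to

$$
\chi=p_c(s)\big[\lambda s^2+2-N(s)\big],\qquad \lambda:=LC/u_\star^2 .
$$

If the order is one, $\chi$ is a cubic with no $s^2$ term, so it is not Hurwitz.

For any order, the three lowest coefficients $\chi_0,\chi_1,\chi_2$ do not depend on $\lambda$. If $\chi$ is Hurwitz, $\chi/\chi_0$ is a product of factors $1+a_ns+b_ns^2$ with $a_n>0$ and $b_n\ge0$. Necessarily $a_n\le\chi_1/\chi_0$ and $b_n\le\chi_2/\chi_0$. This bounds the leading coefficient $\lambda/\chi_0$, and hence $LC$. ∎

**Remark 4.** The choice of $\beta$ involves only $E_\pm$, $m_-$ and $v_\star$. With $k=0$, (15) and LaSalle's principle show that the first line of (14) is globally stabilizing for $0<E\le E_+$ and *all* $L,C>0$, $G,R\ge0$. In particular it damps the unloaded lossless converter. No static voltage law can do so, because that closed loop is reversible under $(t,i)\mapsto(-t,-i)$.

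## 5 The Ćuk and Zeta Converters

In this section we show that the answer changes for the lossless Ćuk converter

$$
\begin{aligned}
L_1\dot i_1&=E-uv_1, & C_1\dot v_1&=ui_1-(1-u)i_2,\\
L_2\dot i_2&=(1-u)v_1-v_2, & C_2\dot v_2&=i_2-Gv_2 .
\end{aligned} \tag{17}
$$

The averaged Zeta converter has the same equations when $v_1$ denotes the voltage of its transfer capacitor plus $E$. Fix $E,v_\star>0$. The equilibrium with $v_2=v_\star$ has

$$
v_1^\star=E+v_\star,\qquad u_\star=E/v_1^\star,\qquad i_2^\star=Gv_\star,\qquad i_1^\star=(1-u_\star)i_2^\star/u_\star .
$$

**Proposition 5.**

**C1** *If a controller (2) fed by $v_2$ makes this equilibrium LES for all $L_1,L_2,C_1,C_2,G>0$, then its transfer function is identically zero.*

**C2** *For $\lambda\in(0,1)$, let $u(v_1)$ be the unique root in $(0,1)$ of*

$$
(1-\lambda)v_1=\frac Eu-\frac{\lambda v_\star}{1-u}. \tag{18}
$$

*This static law makes the equilibrium GAS on $\mathbb R^4$ for all $L_1,L_2,C_1,C_2,G>0$.*

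*Proof.* **C1.** Suppose $\kappa:=v_1^\star K(j\omega)\ne0$ for some $\omega>0$ with $p_c(j\omega)\neq0$. Absorbing $\omega$ into the inductances and capacitances, we may take $\omega=1$. Set

$$
G=1,\quad d=1-u_\star,\quad a=C_1-u_\star^2/L_1,\quad X=a-u_\star d/L_1 .
$$

Every real pair with $a>\max(X,u_\star X)$ arises from positive $L_1,C_1$. Eliminating $i_1,i_2,v_1$ from the linearization shows that $j$ is a closed-loop eigenvalue if

$$
(d^2-aL_2)(1+jC_2)+ja=\kappa\,(d^2/u_\star-jX)=:\alpha_1+j\alpha_2 .
$$

That is, we need $aL_2=d^2-\alpha_1$ and $\alpha_1C_2=\alpha_2-a$.

If $\kappa$ is not a positive real number, choose $X$ with $\alpha_1<0$, and then $a>\max(0,X,\alpha_2)$. If $\kappa>0$, choose $X=-1$, so that $\alpha_1,\alpha_2>0$, and then $a\in(-u_\star,\alpha_2)$ with the sign of $d^2-\alpha_1$, taking $a=0$ if that number is zero. In both cases the equations have positive solutions $L_2,C_2$. This contradicts LES.

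**C2.** The right side of (18) decreases from $+\infty$ to $-\infty$ on $(0,1)$. So $u(v_1)$ is smooth and strictly decreasing, with $u(v_1^\star)=u_\star$. By (18),

$$
\Gamma(v_1):=v_1-\frac Eu=\lambda\Big(v_1-\frac{v_\star}{1-u}\Big)=\frac{\lambda}{1-\lambda}\Big(\frac Eu-\frac{v_\star}{1-u}\Big).
$$

The last expression shows that $\Gamma$ is strictly increasing and vanishes at $v_1^\star$. With tildes denoting deviations from the equilibrium, we have $L_1\dot i_1=-u\Gamma$ and $L_2\dot i_2=(1-u)\Gamma/\lambda-\tilde v_2$. The proper function

$$
V:=\tfrac12L_1\tilde i_1^2+C_1\int_{v_1^\star}^{v_1}\Gamma+\tfrac\lambda2\big(L_2\tilde i_2^2+C_2\tilde v_2^2\big)
$$

therefore satisfies

$$
\dot V=(i_1^\star+i_2^\star)(u-u_\star)\Gamma-\lambda G\tilde v_2^2\le0 .
$$

If $\dot V\equiv0$, both voltages are at their equilibrium values, and (17) then fixes both currents. LaSalle's principle applies. ∎

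## 6 Concluding Remarks and Future Research

For the averaged Boost converter, exponential stability for all parameter values forces two passivity properties on the linearization of a voltage-fed controller. In their strict form, these are also enough for a global design with an admissible duty cycle, under the loss bound (9). Exact regulation lies outside this class, but becomes possible with a second-order controller once bounds on the parameters are known.

The impossibility statements concern $C^1$ time-invariant controllers and exponential stability. They say nothing about time-varying or hybrid schemes, or about slower convergence. The constants in (10) and (14) have not been optimized. It remains open whether Proposition 2 holds on the boundary of the admissible class, and whether the law (18) remains globally stabilizing with unknown inductor resistances.

## Appendix A: Proof of the Inequalities (11) and (12)

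Constants in $O(\cdot)$ are independent of $\varepsilon$, $h$ and the converter. Put $q:=\psi_h(\ell)$ and $\nu:=\dot q$, so that $\dot x=Ax+b\nu$ and $|\nu|\le|\dot\ell|$.

**The cut-off.** The function $\vartheta$ decreases from $1$, and $t\vartheta(t)=\varepsilon\big(1+(t/\varepsilon)^{-\varepsilon}\big)^{-1/\varepsilon}$ increases to $\varepsilon$. With $X=(t/\varepsilon)^\varepsilon$, Bernoulli's inequality gives $|t\vartheta'(t)|=X(1+X)^{-1-1/\varepsilon}\le\varepsilon$. Hence

$$
|x|\theta\le\varepsilon h,\qquad |x||\nabla\theta|\le\varepsilon,\qquad \min(h,|x|)\le|x|\theta/\vartheta(1). \tag{19}
$$

Also $|x||\nabla\theta|\to0$ as $x\to0$, so $\theta(x)x$ is $C^1$ with Jacobian $I$ at zero.

**Inequality (11).** The system $\dot x=Ax+b\nu$ with output $n_0\nu-b^\top(Ax+b\nu)$ has transfer function $N$, and $\operatorname{Re}N(j\omega)\ge\delta$ on $[0,\infty]$. The strict KYP lemma [17] therefore gives a symmetric $Q$ and $c_0>0$ such that, for all $x,\nu$,

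$$
x^\top Q(Ax+b\nu)\le n_0\nu^2-\nu\,b^\top(Ax+b\nu)-c_0(|x|^2+\nu^2).
$$

Setting $\nu=0$ shows that $Q>0$. Since $A+A^\top<0$, for small $\lambda>0$ and a smaller $c_0<n_0$ we also have

$$
\lambda x^\top(Ax+b\nu)\le n_0\nu^2-c_0(|x|^2+\nu^2).
$$

Define

$$
S:=\tfrac12\sigma_\star^2\,x^\top\big[\theta Q+(1-\theta)\lambda I\big]x .
$$

By (19), $\dot y=-\theta b^\top\dot x+O(\varepsilon)|\dot x|$. Taking the convex combination of the two inequalities, and bounding the term in $\nabla\theta$ by (19), gives

$$
\dot S/\sigma_\star^2\le(n_0-c_0)\nu^2+\nu\dot y-c_0|x|^2+O(\varepsilon)(|x|^2+\nu^2).
$$

If $|\ell|\ge h$, then $\nu=0$ and $\sigma\dot\sigma\dot\ell=\sigma_0\sigma_0'\dot\ell^2$.

If $|\ell|<h$, then $\sigma=\sigma_\star+O(h)$, $\sigma_0'=n_0\sigma_\star+O(h)$ and $\psi_h''y=O(\varepsilon)$. Since $h\le\varepsilon$,

$$
\sigma\dot\sigma\dot\ell/\sigma_\star^2=n_0\dot\ell^2+\nu\dot y+O(\varepsilon)\big(\dot\ell^2+|x|^2\big).
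$$

In both cases (11) follows once $\varepsilon$ is fixed small enough.

**Inequality (12).** Let

$$
p:=\sigma-\sigma_0,\qquad \Delta:=2(\sigma_0-\sigma_\star)+p,\qquad e:=E-2RG\sigma_\star .
$$

Then $F(\sigma)-F(\sigma_0)=p\,(e-RG\Delta)$. By (9), $e>0$ and $RG=O(e)$.

The function $\Theta(x):=\int_0^{|x|}t\,\vartheta(t/h)\,dt$ satisfies

$$
\Theta\ge\tfrac12\theta|x|^2,\qquad \sigma_\star\dot\Theta=\sigma_\star\theta\,x^\top Ax-p\dot\ell .
$$

Since $\psi_h$ is a homeomorphism from $[-h,h]$ onto its range, we may regard $y$ and $\Delta$ as continuous functions of $(q,z)$ that are $C^1$ in $z$. Let $q_0(z)$ be the point of that range nearest to $b^\top z/|b|^2$, and set

$$
J:=\sigma_\star\int_{q_0(z)}^{q}y(q',z)\,\Delta(q',z)\,dq' .
$$

At every $z$, either $y(q_0,z)=0$ or the Lipschitz function $q_0$ is locally constant. The lower limit therefore contributes nothing to the derivative. So $J$ is $C^1$, with $\partial J/\partial\ell=p\Delta$.

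On the interval of integration $|bq'-z|\le|x|$, and hence $|y|\le|b|\theta(x)|x|$. Moreover, $y$ and $\Delta$ are $O(h)$ there, and their $z$-gradients are $O(1)$. The length of the interval is at most $\min(2h,|x|/|b|)$. With (19) and $\dot z=-Ax$, this gives

$$
|J|=O(h)\,\theta|x|^2,\qquad \Big|\frac{\partial J}{\partial z}\dot z\Big|=O\Big(\frac{h}{\vartheta(1)}\Big)\theta|x|^2 .
$$

Finally put $W:=\sigma_\star e\,\Theta+RG\,J$. It vanishes where $x=0$, and

$$
\dot W=-\big[F(\sigma)-F(\sigma_0)\big]\dot\ell+\sigma_\star e\,\theta\,x^\top Ax+RG\frac{\partial J}{\partial z}\dot z .
$$

The number $\vartheta(1)$ was fixed together with $\varepsilon$. As $RG=O(e)$ and $A+A^\top<0$, a small enough $h$ makes $W\ge0$ and the sum of the last two terms nonpositive, for all converters satisfying (9) at once. ∎
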